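\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{H\!\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}{\overline{\theta}}
\newcommand{\mf}{\overline{h}}
\newcommand{\gap}{\bar{\rho}}
\newcommand{\Ctot}{C^{\mathsf{tot}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}
\title{A Short Convergence Proof for Consensus Algorithms\\ with Markovian Noise and Gradient Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Wai's finite-time theorem for biased decentralized stochastic approximation (SA) with Markovian noise, which yields the rate $\cO(\log T/\sqrt{T})$ for a smooth non-convex cost. We correct the cost by the expected future noise, discounted at a rate proportional to the square root of the step size. The Markov dependence and the disagreement between agents then merge into one bias term, and the theorem follows by summing one descent inequality. The proof needs neither Lipschitz continuity of the solution to the Poisson equation nor a bound on the increments of the step sizes. The constants are explicit, and they are affine in the mixing time and the inverse spectral gap. They replace the originally printed values, which fail on a two-agent example.
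\end{abstract}

\section{Introduction}

In many decentralized learning methods, each agent averages its parameter with those of its neighbors and then takes a noisy local step. When the data come from a Markov chain, the step is conditionally biased. In reinforcement learning, even its long-run mean need not be a gradient. Wai \cite[Theorem~1]{wai} showed that such a decentralized stochastic approximation (DSA) scheme still approaches consensus and stationarity at the rate $\cO(\log T/\sqrt T)$ in $T$ iterations, without convexity.

The proof in \cite{wai} bounds the consensus error by a convolution, whose square is estimated through an auxiliary lemma on multiple sums. Following \cite{karimi}, it then uses the Poisson equation to split the accumulated noise into four sums. Estimating these requires a regularity result for the Poisson solution \cite{fort}, a condition on the increments of the step sizes, and further uses of the consensus bound.

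Our starting point is that the noise does not have to be cancelled exactly. A bias enters the descent inequality only through its square, so at step size $\gamma$ a bias of order $\sqrt\gamma$ is no more harmful than ordinary variance. We use this slack to discount the future noise, which makes the required regularity a one-line induction. The contributions are:
\begin{itemize}
\item We derive both bounds of \cite[Theorem~1]{wai} from one descent inequality and two elementary recursions. The convolution estimates, the four-sum decomposition and the regularity theory of the Poisson equation are not used.
\item The proof covers every non-increasing sequence of sufficiently small step sizes. The effects of the network and of the Markov chain add up in the constants, whereas they multiply in \cite{wai}.
\item Time-varying graphs are handled by changing one constant.
\end{itemize}

The tools have a long history. Correcting a Lyapunov function by conditional sums of future noise, with or without discounting, is the perturbed Lyapunov function method of Kushner \cite{kushner,ky}; see also \cite{solo}. Discounted substitutes for the Poisson solution are classical in limit theorems for Markov chains \cite{kv,mw}. Our treatment of a bias is standard for stochastic gradient methods \cite{as}, as are weighted sums of consensus errors \cite{lian,koloskova}.

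The closest finite-time arguments are those of \cite{haque,liu}, which treat centralized SA with a correction built from the exact Poisson solution. Applied to the present problem, that correction would leave three things to do: prove that the solution is Lipschitz, control the change of step size, and bound a terminal term. What we add is a choice of correction that removes all three. It is discounted at rate $\sqrt\gamma$, weighted by the future step sizes, and stopped at the horizon. Other results on decentralized SA with Markov data concern bounded gradients \cite{sun}, strongly monotone mean fields \cite{zeng}, or variants with local updates and compression \cite{wang}. We are not aware of another proof of the theorem in \cite{wai}.

\section{The DSA Scheme and Its Assumptions}

We recall the setting of \cite{wai} and keep its numbering of the assumptions. A group of $n$ agents seeks a common stationary point of $V=\frac1n\sum_{i=1}^n V_i:\RR^d\to\RR$, where $V^\star:=\inf V>-\infty$. All agents start at the same deterministic point and iterate
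\begin{equation}\label{eq:dsa}
\theta_i^{(t+1)}=\sum_{j=1}^n A_{ij}\theta_j^{(t)}-\gamma_{t+1}\cH_i(\theta_i^{(t)};X^{t+1}),\qquad i=1,\dots,n,
\end{equation}
with measurable maps $\cH_i:\RR^d\times\mathsf X\to\RR^d$. Let $J:=I-\frac1n\mathbf 1\mathbf 1^\top$. The weights and the samples satisfy:

\begin{Assumption}\label{ass:graph}
The matrix $A\in\RR_+^{n\times n}$ is doubly stochastic and supported on the communication graph, and $\|AJ\|_2\le 1-\gap$ for some $\gap\in(0,1]$.
\end{Assumption}

\begin{Assumption}\label{ass:chain}
The sequence $\{X^t\}_{t\ge0}$ is an irreducible, aperiodic Markov chain on $\mathsf X$, with kernel $P$ and unique stationary distribution $\mu$.
\end{Assumption}

Write $\cF_t:=\sigma(X^0,\dots,X^t)$ and $Pf(\theta;x):=\int f(\theta;y)P(x,dy)$. The averaged mean field and the averaged noise are
\[
\mf(\theta):=\frac1n\sum_{i=1}^n\int\cH_i(\theta;x)\,\mu(dx),\qquad
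\xi(\theta;x):=\frac1n\sum_{i=1}^n\cH_i(\theta;x)-\mf(\theta).
\]
The next two assumptions control the gradient bias and the Markov dependence.

\begin{Assumption}\label{ass:bias}
There are $c_0,d_0>0$ such that $\ip{\mf(\theta)}{\nabla V(\theta)}\ge c_0\|\mf(\theta)\|^2$ and $\|\nabla V(\theta)\|^2\le d_0\|\mf(\theta)\|^2$ for all $\theta$.
\end{Assumption}

\begin{Assumption}\label{ass:poisson}
The Poisson equation $\widehat\cH-P\widehat\cH=\xi$ has a measurable solution, with $K_P:=\sup_{\theta,x}\|P\widehat\cH(\theta;x)\|<\infty$.
\end{Assumption}

In \cite{wai} each agent has its own solution $\widehat\cH_i$, and their average serves as $\widehat\cH$. The bound $K_P$ appears there in Appendix~C and enters the constants of the theorem. Its finiteness is thus already part of that theorem, whose step size rule would otherwise admit no positive step. As an example, if $\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}\le M\lambda^k$ with $\lambda<1$, then $\widehat\cH=\sum_{k\ge0}P^k\xi$ gives $K_P\le 2\sigma_hM\lambda/(1-\lambda)$, with $\sigma_h$ as in H\ref{ass:noise} below.

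The remaining assumptions concern smoothness, heterogeneity and the size of the noise.

\begin{Assumption}\label{ass:lip}
For all $i$ and $x$, the map $\cH_i(\cdot\,;x)$ is $L_h$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{ass:smooth}
The gradient $\nabla V$ is $L_V$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{ass:het}
There is $\sigma_o$ such that, for all $i$, $x$ and all $\theta_1,\dots,\theta_n$ with average $\av$,
\[
\Big\|\cH_i(\theta_i;x)-\frac1n\sum_{j=1}^n\cH_j(\theta_j;x)\Big\|\le\sigma_o\Big\{\frac{1+\|\mf(\av)\|}{n}+\|\theta_i-\av\|\Big\}.
\]
\end{Assumption}

\begin{Assumption}\label{ass:noise}
There is $\sigma_h$ such that $\|\xi(\theta;x)\|\le\sigma_h$ for all $\theta$ and $x$.
\end{Assumption}

Decentralized stochastic gradient descent with ergodic data is the case $\mf=\nabla V$, where $c_0=d_0=1$. We refer to \cite[Section~2]{wai} for a discussion of applications.

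\section{Finite-Time Analysis}

Fix $T\ge0$. Throughout, $\sum_t$ stands for $\sum_{t=0}^T$. Let $\av_t:=\frac1n\sum_{i=1}^n\theta_i^{(t)}$. As in \cite{gl,wai}, the output index $\tau\in\{0,\dots,T\}$ is drawn independently of the chain, with $\Pr(\tau=t)$ proportional to $\gamma_{t+1}$. Set $K:=2K_P$ and
\[
C_1:=K\Big(\frac{L_V}{2}+\frac{3d_0}{c_0}\Big),\quad
C_2:=3(1+K)\Big(\frac{L_V}{2}+\frac{12d_0L_h^2}{c_0}\Big),\quad
C_3:=\frac{\sigma_oL_h^2}{\gap\,n^2}\Big(c_0+\frac{12d_0}{c_0}\Big).
\]

\begin{Theorem}\label{thm:main}
Assume H\ref{ass:graph}--H\ref{ass:noise}, and let $\widetilde C:=2(C_2+C_3)$ and $\overline C:=C_1+\sigma_h^2C_2+C_3$. Suppose that the step sizes are positive and non-increasing, with
\begin{equation}\label{eq:step}
\gamma_1\le\min\Big\{1,\ \frac{\gap}{2\sigma_o},\ \frac{c_0}{2\widetilde C}\Big\}.
\end{equation}
Then, for every $T\ge0$,
\begin{equation}\label{eq:main}
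\EE\|\mf(\av_\tau)\|^2\le\frac{\Ctot}{(c_0/2)\sum_t\gamma_{t+1}},\qquad
\max_{i}\,\EE\|\theta_i^{(\tau)}-\av_\tau\|\le\frac{\frac1{c_0}\Ctot+\frac{3\sigma_o}{2\gap}\sum_t\gamma_{t+1}^2}{\sum_t\gamma_{t+1}},
\end{equation}
where $\Ctot:=V(\av_0)-V^\star+K\gamma_1\|\nabla V(\av_0)\|+\overline C\sum_t\gamma_{t+1}^2$.
\end{Theorem}

For step sizes $\gamma_t=a_0/\sqrt{t+a_1}$ obeying \eqref{eq:step}, both bounds are $\cO(\log T/\sqrt T)$. By H\ref{ass:bias}, so is $\EE\|\nabla V(\av_\tau)\|^2$.

This is \cite[Theorem~1]{wai} without the hypothesis $\gamma_t-\gamma_{t+1}\le\hat a\gamma_t^2$, and with new expressions for $\widetilde C$ and for the constants inside $\Ctot$. Ours are $\cO(1+K_P+\gap^{-1})$, so they have the linear dependence on the mixing time and on $\gap^{-1}$ announced in \cite{wai}. They are not termwise smaller than the expressions printed there. Some change is unavoidable, since Appendix~\ref{app:example} shows that \eqref{eq:main} can fail with the printed values.

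\subsection{Proof of Theorem~\ref{thm:main}}

We measure stationarity and disagreement by
\[
m_t:=\|\mf(\av_t)\|,\qquad \delta_t:=\Big(\frac1n\sum_{i=1}^n\|\theta_i^{(t)}-\av_t\|^2\Big)^{1/2}.
\]
By H\ref{ass:lip}, H\ref{ass:het} and H\ref{ass:noise}, each $\cH_i$ grows at most linearly in $\theta$, uniformly in $x$. Hence every iterate is a bounded random vector, and all expectations below are finite. Averaging \eqref{eq:dsa} over the agents and using H\ref{ass:lip} gives
\begin{equation}\label{eq:avg}
\Delta_t:=\av_{t+1}-\av_t=-\gamma_{t+1}\big\{\mf(\av_t)+\xi(\av_t;X^{t+1})+e_t\big\},\qquad \|e_t\|\le L_h\delta_t.
\end{equation}

We need two lemmas, whose short proofs are in Appendices~\ref{app:cons} and~\ref{app:corr}. The first controls the disagreement along every sample path.

\begin{Lemma}\label{lem:cons}
Let $\beta_t:=\frac{2\sigma_o}{\gap\,n}\gamma_{t+1}(1+m_t)$. Then $\sum_t\gamma_{t+1}\delta_t^p\le\sum_t\gamma_{t+1}\beta_t^p$ for $p=1,2$.
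\end{Lemma}

The second concerns the functions $g_t(\theta;x)$ defined backwards in time by
\begin{equation}\label{eq:g}
g_{T+1}:=0,\qquad g_t:=P\big\{\gamma_{t+1}\xi+(1-\alpha_t)g_{t+1}\big\},\qquad \alpha_t:=\sqrt{\frac{\gamma_{t+1}}{1+K}}\in(0,1].
\end{equation}
Thus $g_t(\theta;X^t)$ is the expected discounted noise still to come if the parameter is frozen at $\theta$.

\begin{Lemma}\label{lem:corr}
For $0\le t\le T+1$ and all $x$, the map $g_t(\cdot\,;x)$ is bounded in norm by $K\gamma_{t+1}$ and is Lipschitz with constant $2L_h\gamma_{t+1}/\alpha_t$. Both constants are non-increasing in $t$.
\end{Lemma}

We now run the usual descent argument on the corrected cost
\[
W_t:=V(\av_t)-\ip{\nabla V(\av_t)}{G_t},\qquad G_t:=g_t(\av_t;X^t).
\]

\paragraph{One step.}
Fix $t\le T$, and abbreviate $\gamma:=\gamma_{t+1}$ and $G':=g_{t+1}(\av_t;X^{t+1})$. By H\ref{ass:smooth} and $\|G_{t+1}\|\le K\gamma$,
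\begin{equation}\label{eq:taylor}
W_{t+1}\le V(\av_t)-\ip{\nabla V(\av_t)}{G_{t+1}-\Delta_t}+\tfrac{L_V}{2}\|\Delta_t\|^2+L_VK\gamma\|\Delta_t\|.
\end{equation}
By \eqref{eq:avg}, we can write
\[
G_{t+1}-\Delta_t=\big[\gamma\,\xi(\av_t;X^{t+1})+(1-\alpha_t)G'\big]+\gamma\big\{\mf(\av_t)+b_t\big\},\qquad
b_t:=e_t+\frac{\alpha_tG'}{\gamma}+\frac{G_{t+1}-G'}{\gamma}.
\]
By \eqref{eq:g} and the Markov property, the square bracket has conditional mean $G_t$ given $\cF_t$. In expectation, it therefore turns the term $V(\av_t)$ of \eqref{eq:taylor} into $W_t$. For the other part, H\ref{ass:bias} and Young's inequality give
\[
-\ip{\nabla V(\av_t)}{\mf(\av_t)+b_t}\le-c_0m_t^2+\sqrt{d_0}\,m_t\|b_t\|\le-\tfrac{3c_0}{4}m_t^2+\tfrac{d_0}{c_0}\|b_t\|^2 .
\]
Lemma~\ref{lem:corr} shows that $\|b_t\|\le L_h\delta_t+K\alpha_t+2L_h\|\Delta_t\|/\alpha_t$. With our choice of $\alpha_t$, this implies
\[
\gamma\|b_t\|^2\le3\big\{L_h^2\gamma\delta_t^2+K\gamma^2+4(1+K)L_h^2\|\Delta_t\|^2\big\}.
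\]
Insert these facts and $2\gamma\|\Delta_t\|\le\gamma^2+\|\Delta_t\|^2$ into \eqref{eq:taylor}. We obtain
\begin{align}
\EE\big[W_{t+1}-W_t+\tfrac{3c_0}{4}\gamma m_t^2\big]
&\le\EE\Big[C_1\gamma^2+\tfrac{C_2}{3}\|\Delta_t\|^2+\tfrac{3d_0}{c_0}L_h^2\gamma\delta_t^2\Big]\notag\\
&\le\EE\Big[C_1\gamma^2+C_2\gamma^2(\sigma_h^2+m_t^2)+\big(\tfrac{c_0}{4}+\tfrac{3d_0}{c_0}\big)L_h^2\gamma\delta_t^2\Big].\label{eq:descent}
\end{align}
The second line uses $\|\Delta_t\|^2\le3\gamma^2(m_t^2+\sigma_h^2+L_h^2\delta_t^2)$, from \eqref{eq:avg} and H\ref{ass:noise}, and $C_2\gamma\le c_0/4$, from \eqref{eq:step}.

\paragraph{Stationarity.}
Sum \eqref{eq:descent} over $t$. Lemma~\ref{lem:cons} with $p=2$ and $\gamma_{t+1}\le\gap/(2\sigma_o)$ give
\[
\sum_t\gamma_{t+1}\delta_t^2\le\frac{4\sigma_o}{\gap\,n^2}\sum_t\gamma_{t+1}^2(1+m_t^2).
\]
Moreover, $W_{T+1}=V(\av_{T+1})\ge V^\star$ and $W_0\le V(\av_0)+K\gamma_1\|\nabla V(\av_0)\|$. Therefore
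\[
\frac{3c_0}{4}\sum_t\gamma_{t+1}\EE m_t^2\le\Ctot+(C_2+C_3)\sum_t\gamma_{t+1}^2\EE m_t^2 .
\]
Since $(C_2+C_3)\gamma_{t+1}\le c_0/4$, we get $\sum_t\gamma_{t+1}\EE m_t^2\le2\Ctot/c_0$. This is the first bound in \eqref{eq:main}.

\paragraph{Consensus.}
The vectors $\theta_j^{(t)}-\av_t$ sum to zero, so $2\|\theta_i^{(t)}-\av_t\|\le\sum_{j=1}^n\|\theta_j^{(t)}-\av_t\|\le n\delta_t$. Apply Lemma~\ref{lem:cons} with $p=1$, followed by $1+m_t\le\frac32+\frac12m_t^2$ and $\gamma_{t+1}\le\gap/(2\sigma_o)$:
\[
\sum_t\gamma_{t+1}\|\theta_i^{(t)}-\av_t\|\le\frac{\sigma_o}{\gap}\sum_t\gamma_{t+1}^2(1+m_t)\le\frac{3\sigma_o}{2\gap}\sum_t\gamma_{t+1}^2+\frac14\sum_t\gamma_{t+1}m_t^2 .
\]
The last term has expectation at most $\Ctot/(2c_0)$, which gives the second bound in \eqref{eq:main}.\qed

\paragraph{Extension to Time-varying Graphs.}
Suppose that iteration $t$ uses a deterministic, doubly stochastic matrix $A^{(t)}\in\RR_+^{n\times n}$, and that for some integer $B\ge1$,
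\begin{equation}\label{eq:tv}
\|A^{(t+B-1)}\cdots A^{(t)}J\|_2\le1-\gap\qquad\text{for all }t\ge0.
\end{equation}
Equation \eqref{eq:avg} is unchanged, and the network enters the rest of the proof only through Lemma~\ref{lem:cons}. Appendix~\ref{app:cons} shows that this lemma holds with $\gap/B$ in place of $\gap$. Hence Theorem~\ref{thm:main} holds after the same replacement in \eqref{eq:step}, \eqref{eq:main} and $C_3$.

\section{Conclusions}

The finite-time bounds for biased DSA follow from a single descent inequality, once the cost is corrected by discounted future noise. The only quantitative information needed about the chain is that the partial sums of $P^k\xi$ are bounded. The argument does use that $P$ is independent of the parameter, as it is in \cite{wai}, and it does not address controlled Markov chains.

\appendix

\section{Proof of Lemma~\ref{lem:cons} and Its Time-varying Version}\label{app:cons}

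Let $\Theta_t$ and $H_t$ be the $n\times d$ matrices with rows $\theta_i^{(t)}$ and $\cH_i(\theta_i^{(t)};X^{t+1})$, so that $\delta_t=\|J\Theta_t\|_F/\sqrt n$. Since $JA=AJ$, the recursion \eqref{eq:dsa} gives the identity below. The inequality next to it follows from H\ref{ass:het}, the triangle inequality in $\RR^n$, and $\gamma_{t+1}\sigma_o\le\gap/2$:
\begin{equation}\label{eq:dev}
J\Theta_{t+1}=AJ\Theta_t-\gamma_{t+1}JH_t,\qquad \gamma_{t+1}\|JH_t\|_F/\sqrt n\le\tfrac{\gap}{2}(\beta_t+\delta_t).
\end{equation}
By H\ref{ass:graph} and $J^2=J$, we get $\delta_{t+1}\le(1-\frac{\gap}2)\delta_t+\frac{\gap}2\beta_t$. By convexity, the same inequality holds for the $p$th powers. As $\delta_0=0$ and the step sizes are non-increasing,
\[
\sum_t\gamma_{t+1}\delta_t^p\le\sum_t\gamma_{t+1}\delta_{t+1}^p\le\big(1-\tfrac{\gap}2\big)\sum_t\gamma_{t+1}\delta_t^p+\tfrac{\gap}2\sum_t\gamma_{t+1}\beta_t^p .
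\]
Rearranging proves the lemma.\qed

\paragraph{Time-varying Graphs.}
Assume \eqref{eq:tv}, and replace $\gap$ by $\gap/B$ in \eqref{eq:step}, in $\beta_t$, and hence in \eqref{eq:dev}. The numbers $\pi_k:=(\gap/B)(1-\gap)^{\lfloor k/B\rfloor}$, $k\ge0$, sum to one. Unrolling \eqref{eq:dev} and using $\|A^{(s)}\|_2\le1$ gives
\[
\delta_t^p\le\sum_{s=0}^{t-1}\pi_{t-1-s}\,\frac{\beta_s^p+\delta_s^p}{2}
\]
for $p=1$, and then for $p=2$ by convexity. Multiply by $\gamma_{t+1}$, use $\gamma_{t+1}\le\gamma_{s+1}$, and sum over $t$. This yields $\sum_t\gamma_{t+1}\delta_t^p\le\frac12\sum_t\gamma_{t+1}(\beta_t^p+\delta_t^p)$, as required.

\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

By H\ref{ass:poisson}, the partial sums $S_k:=\sum_{j=1}^kP^j\xi=P\widehat\cH-P^k(P\widehat\cH)$ have norm at most $K$. Unrolling \eqref{eq:g} gives $g_t=\sum_{k\ge1}w_kP^k\xi$, where $w_k=\gamma_{t+k}\prod_{r=t}^{t+k-2}(1-\alpha_r)$ for $k\le T+1-t$, and $w_k=0$ afterwards. These weights are non-negative and non-increasing, so
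\[
\|g_t\|=\Big\|\sum_{k\ge1}(w_k-w_{k+1})S_k\Big\|\le Kw_1\le K\gamma_{t+1}.
\]
Next, $\ell_t:=2L_h\gamma_{t+1}/\alpha_t=2L_h\sqrt{(1+K)\gamma_{t+1}}$ is non-increasing. By H\ref{ass:lip}, $\xi$ is $2L_h$-Lipschitz in $\theta$, and $P$ preserves Lipschitz bounds that are uniform in $x$. If $g_{t+1}$ is $\ell_{t+1}$-Lipschitz, then \eqref{eq:g} shows that $g_t$ has Lipschitz constant at most
\[
2L_h\gamma_{t+1}+(1-\alpha_t)\ell_{t+1}\le\alpha_t\ell_t+(1-\alpha_t)\ell_t=\ell_t .
\]
Backward induction from $g_{T+1}=0$ finishes the proof.\qed

\section{On the Constants Printed in \cite{wai}}\label{app:example}

This appendix is not used in the proof. The auxiliary Lemma~4 of \cite{wai} is stated and applied with a factor $2/\rho$, while its proof yields $2/\rho^2$. The following example shows that the printed constants cannot be recovered by another argument.

Let $n=2$, $d=1$ and $\epsilon=10^{-4}$, and let $\mathsf X$ be a single point. With $\phi(\theta):=\min\{2,\max\{0,1+\theta\}\}$, take
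\[
\cH_1(\theta)=\epsilon(\theta-\phi(\theta)),\quad \cH_2(\theta)=\epsilon(\theta+\phi(\theta)),\quad V(\theta)=\frac{\epsilon\theta^2}{2},\quad
A=\begin{pmatrix}1-2\epsilon&2\epsilon\\2\epsilon&1-2\epsilon\end{pmatrix}.
\]
Write $(\theta_1,\theta_2)=(c+u,c-u)$. The left side of H\ref{ass:het} is at most $\epsilon(2+|u|)$. All assumptions therefore hold, with
\[
c_0=d_0=1,\quad L_V=\epsilon,\quad L_h=2\epsilon,\quad \sigma_o=\gap=4\epsilon,\quad \sigma_h=0,\quad \widehat\cH_i=0 .
\]
The constants $\mathrm C_0^{\sf mk},\mathrm C_1^{\sf mk},\mathrm C_2^{\sf mk}$ of \cite{wai} vanish, and its remaining constants are $\overline{\mathrm C}^{\sf mk}=12\sigma_o^2L_h^2/(\gap n^2)=48\epsilon^3$ and $\widetilde{\mathrm C}^{\sf mk}=48\epsilon^3+\frac12+\epsilon<1$. Thus $\gamma_t\equiv\frac12$ is admissible. When both agents start at $0$, the printed bound reads $\EE|\mf(\av_\tau)|^2\le48\epsilon^3$ for all $T$.

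As long as both iterates lie in $[-1,1]$, the recursion is
\[
(c,u)\mapsto\Big(\big(1-\tfrac\epsilon2\big)c+\tfrac\epsilon2u,\ \big(1-\tfrac{9\epsilon}2\big)u+\tfrac\epsilon2(1+c)\Big).
\]
This affine map preserves the coordinatewise order, sends $(0,0)$ to $(0,\frac\epsilon2)$, and has the unique fixed point $(\frac18,\frac18)$. So $(c,u)$ increases to that point, and the iterates never leave $[-1,1]$. Consequently $\EE|\mf(\av_\tau)|^2\to\epsilon^2/64>48\epsilon^3$ as $T\to\infty$. On the same example, Theorem~\ref{thm:main} gives the bound $13\epsilon^2$, which has the correct order in $\epsilon$.

\end{document}
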